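# The Largest Element of a Max-Closed Convex Set Can Be Found with Almost Linearly Many Feasibility Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider convex programs in $m$ variables with a nonnegative linear objective and a feasible set that is closed under coordinatewise maximum. The diagonally dominant linear programs of discounted dynamic programming are a special case. We are given a cube inside the set and an upper bound on its points, and may otherwise only test points for feasibility. We show that a randomized method finds the largest element of the set with $m^{1+o(1)}\Lambda^{2+o(1)}$ tests, where $\Lambda$ is logarithmic in the dimension, the ratio of the given bounds and the inverse accuracy. For dynamic programming this count is independent of the number of controls and polylogarithmic in the horizon. About $m^2$ tests are known to be necessary for general convex sets. We show that they remain necessary for max-closed sets if the objective may have entries of both signs. Only tests are counted: the method is obtained from the minimax theorem, and we give no bound on its computation between tests.

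## 1. Introduction

Tseng [1] solves diagonally dominant linear programs by relaxation. Started from a feasible point, a single-coordinate step of his method raises one variable as far as feasibility allows. Such a step can be carried out by bisection, with no knowledge of the constraints except whether given points satisfy them. Up to logarithmic factors, the method then uses $m/(1-\beta)$ feasibility tests, where $m$ is the number of variables and $\beta$ is the contraction modulus. General convex programming methods remove the factor $1/(1-\beta)$ but use about $m^2$ tests, which is optimal for general convex sets.

In this paper we show that both costs can be avoided at once. Let $F$ be closed, convex and closed under coordinatewise maximum, with $[-1,1]^m\subset F\subset(-\infty,R]^m$, and let $\Lambda=\log(mR/\varepsilon)$. We prove that a randomized method finds the largest element of $F$ to accuracy $\varepsilon$, with probability at least $0.9$, using

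$$m\Lambda^2\exp\Big(O\big(\sqrt{\log(m\Lambda)\,\log\log(m\Lambda)}\big)\Big) \tag{1}$$

tests. Computation between tests is not restricted. When $R/\varepsilon$ is polynomial in $m$, the count is $m^{1+o(1)}$, which is almost the number of bits in the answer.

## 2. Problem Definition

Let $m\ge2$ and consider

$$(\mathcal P)\qquad \text{Maximize } a^Tx\quad\text{subject to } x\in F\subset\mathbb R^m .$$

We write $x\vee x'$ for the coordinatewise maximum and make the following assumptions.

**Assumption A:** $a\ge0$.

**Assumption B:** $F$ is closed and convex, and $x\vee x'\in F$ whenever $x,x'\in F$.

**Assumption C:** $[-1,1]^m\subset F\subset(-\infty,R]^m$ for a known $R\ge2$.

Let $x^*$ maximize $\sum_jx_j$ over $F\cap[1,R]^m$. For $x\in F$, the point $x^*\vee x$ lies in the same set, so $x\le x^*$. Thus $x^*$ is the *largest element* of $F$, and it solves $\mathcal P$ for every $a\ge0$. A *test* reports whether a chosen point belongs to $F$. We wish to find $x^*$ to within $\varepsilon\in(0,1/2)$ in the sup norm.

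### Special case of $\mathcal P$

After each row is divided by its diagonal entry, the constraints of [1] read

$$x_i\le d_i^k+\sum_{j\ne i}P^k_{ij}x_j,\qquad i=1,\dots,m,\quad k=1,\dots,K, \tag{2}$$

with $P^k_{ij}\ge0$ and $\sum_jP^k_{ij}\le\beta<1$. They include the Bellman inequalities of a discounted Markov decision problem. Their solution set satisfies Assumption B.

Suppose $|d_i^k|\le\bar d$, and put $H=1/(1-\beta)$. Every solution has all coordinates at most $H\bar d$. Every point whose coordinates are within $\bar d$ of $-3H\bar d$ is a solution. A shift and a scaling therefore give Assumption C with $R=4H$.

### Earlier work

Polyhedra with a least or largest element were characterized by Cottle and Veinott [2]. For general convex sets, Lee, Sidford and Vempala [3] optimize with $m^2\Lambda^{O(1)}$ tests. Vempala [4] proved that $\Omega(m^2/\log^2m)$ tests are necessary, even with randomization. Kerger [5] proved a related bound for deterministic methods that use function values.

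For sup norm contractions, Chen, Li and Yannakakis [6] bound the number of evaluations independently of the modulus, but each evaluation returns $m$ numbers. Blikstad et al. [7] solve *deterministic* decision problems with nearly linear communication, using cutting planes with short descriptions. Our constraints may be dense. We know of no earlier subquadratic bound on tests for (2) that is polylogarithmic in $H$, even for $K=1$.

Several of our tools are borrowed:

- Finite differences at a random point come from [3].
- Partitions into cells of equal measure come from optimal transport [8], and resemble the balanced points of [6].
- Bounding information gain under a prior and then applying the minimax theorem follows [9, 10].
- The list in Step 1 below is a volumetric spanner [11].
- The weighting of scales in Section 4 was suggested by the entropy estimates of [12].

The main new ingredients are Lemma 2 and its use in choosing the point to be tested.

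## 3. The Method

A cutting plane method needs about $m$ cuts, and computing one cut takes about $m$ tests. We will instead move the test point slightly, so that a cut found there is either deep or well approximated by a few samples. Either kind is informative without being computed in full.

Put $W=mR/\varepsilon$. By decreasing $\varepsilon$ we may assume that $W$ exceeds a large absolute constant. Logarithms are natural. Define

$$S=150\,m\log W,\qquad B=100S,\qquad p=1+\sqrt{\frac{\log\log B}{\log B}},\qquad N=B^{p-1},$$

$$d=\lceil\log(7(m+1))\rceil,\qquad \Gamma=\frac{6d^2}{p-1},\qquad \theta=\frac1{2000\,\Gamma^5N^2},\qquad L=\big\lceil(10\Gamma)^{4/(p-1)}\big\rceil,$$

$$\alpha=\Big(\frac{\theta}{8\Gamma}\Big)^2,\qquad \kappa=c_0\alpha,\qquad\lambda=W^{-20},\qquad\eta=W^{-30},\qquad\tau=W^{-C_0}.$$

The absolute constants $c_0$ (small) and $C_0$ (large) are chosen below, in that order. We have $p\le3/2$, $B\le W^2$, $\Gamma\le W$ and $\theta\ge W^{-8}$. Also $N=\exp\sqrt{\log B\log\log B}$, and each of $\Gamma,L,1/\theta,1/\kappa$ is $N^{O(1)}$.

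### Two preliminary lemmas

Let $\gamma(x)=\inf\{t>0:x\in tF\}$. This function is convex, positively homogeneous and 1-Lipschitz in the sup norm. Moreover $F=\{\gamma\le1\}$ and $\gamma(x\vee x')\le\max\{\gamma(x),\gamma(x')\}$.

**Lemma 1** Let $q\in[1/2,3R/2]^m$, and let $y$ be uniform in $q+[-\lambda/2,\lambda/2]^m$.

(a) Almost surely $n=\nabla\gamma(y)$ exists. It satisfies $\|n\|_1\le1$, $n^Ty=\gamma(y)$, and $n^Tx\le1$ for $x\in F$. It has at most one positive entry.

(b) The value $\gamma(y)$ can be computed to within $\tau$ by $O(\log W)$ tests.

(c) Outside a set of points $y$ of probability at most $\tau$, any number $n^Tw$ with $\|w\|_1\le1$ can be computed to within $2\tau$ by $O(\log W)$ tests.

All tests can be made on a finite grid that depends only on $m,R,\varepsilon$.

*Proof:* Only the last claim of (a) is not standard. Suppose $n_i,n_j>0$ with $i\neq j$, and let $e_i,e_j$ be coordinate vectors. At $y+te_i/n_i$ and at $y+te_j/n_j$, the value of $\gamma$ is $\gamma(y)+t+o(t)$. At the maximum of these two points it is $\gamma(y)+2t+o(t)$, which is impossible.

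For $x\in[1/4,2R]^m$ we have $1/(4R)\le\gamma(x)\le2R$. Bisection on $t$, testing $x/t$ rounded to a grid of mesh $W^{-O(1)}$, gives $\gamma(x)$ to any prescribed accuracy $W^{-O(1)}$. This proves (b).

For (c), let $h=\lambda\tau^2/(2m)$ and

$$\Delta=\sum_j\big[\gamma(y+he_j)+\gamma(y-he_j)-2\gamma(y)\big].$$

Each term is nonnegative. Its integral over $y_j$ is at most $2h^2$, by the Lipschitz property. Hence $E\Delta\le2mh^2/\lambda=h\tau^2$, and $\Delta\le h\tau$ with probability at least $1-\tau$.

The function $w\mapsto\gamma(y+hw)-\gamma(y)-hn^Tw$ is convex, nonnegative, and at most $\Delta$ at each $\pm e_j$. It is therefore at most $\Delta$ whenever $\|w\|_1\le1$. A difference quotient now gives (c). Q.E.D.

We call the computation in (c) a *probe*.

The next lemma says that any finite set in $\ell_p$ is the domain of a Lipschitz convex function that curves in all but logarithmically many directions at each point.

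**Lemma 2** Let $v_0=0,v_1,\dots,v_m$ be distinct points of a finite-dimensional $\ell_p$ space. There exist numbers $\psi_0=0,\psi_1,\dots,\psi_m$, linear functionals $g_0,\dots,g_m$ of norm at most $\Gamma$, and subspaces $U_i\subset\operatorname{span}\{v_j\}$ of dimension less than $d$, such that for all $i,j$

$$\operatorname{dist}(v_j-v_i,U_i)\le\Gamma D_{ij},\qquad\text{where } D_{ij}=\psi_j-\psi_i-g_i(v_j-v_i). \tag{3}$$

Moreover $|\psi_j|\le\Gamma\|v_j\|$.

*Proof:* We use the Gaussian mixture representation of stable laws [13]. There is a positive random variable $A$ with $Ee^{-t^2A/2}=e^{-|t|^p}$. For an independent standard normal $G$, it satisfies $E|\sqrt AG|\le(4/\pi)/(p-1)$.

Take independent copies $A_l,G_l$, one pair for each coordinate, and put

$$\xi(w)=\sum_l\sqrt{A_l}\,G_lw_l,\qquad s_A(w)^2=\sum_lA_lw_l^2.$$

Given $A=(A_l)$, the variable $\xi(w)$ is normal with variance $s_A(w)^2$. Averaging over $A$ gives

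$$Ee^{-s_A(w)^2/2}=e^{-\|w\|^p},\qquad Es_A(w)\le\frac{2\|w\|}{p-1}. \tag{4}$$

*Construction.* Fix $A$ and consider the convex function

$$\psi\mapsto E_G\max_j\big(\xi(v_j)-\psi_j\big)+\frac1{m+1}\sum_j\psi_j .$$

It is unchanged by adding a constant to all $\psi_j$. It is coercive on $\{\psi_0=0\}$, since it is at least the mean of the $\psi_j$ minus their minimum. It is differentiable because ties have probability zero.

Let $\psi^A$ be its minimizer of least norm with $\psi_0^A=0$. Let $\mathcal C_i$ be the event that $i$ maximizes $\xi(v_j)-\psi^A_j$. The vanishing of the gradient says that

$$P(\mathcal C_i\mid A)=\frac1{m+1}\qquad\text{for every }i\text{ and }A.$$

In particular, conditioning on $\mathcal C_i$ does not change the law of $A$.

Let $g_i^A(w)=E[\xi(w)\mid A,\mathcal C_i]$. Jensen's inequality gives $e^{tg_i^A(w)}\le(m+1)e^{t^2s_A(w)^2/2}$ for all $t$. Hence

$$|g_i^A(w)|\le\sqrt{2\log(m+1)}\;s_A(w).$$

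On $\mathcal C_i$ the variables

$$V_j=\psi^A_j-\psi^A_i-\xi(v_j-v_i)$$

are nonnegative, and almost surely positive for $j\ne i$. Taking conditional means for the pairs $(0,j)$ and $(j,0)$ gives $g_0^A(v_j)\le\psi_j^A\le g_j^A(v_j)$.

We may therefore define $\psi=E\psi^A$ and $g_i=Eg_i^A$. By (4), they satisfy the stated bounds. Furthermore $D_{ij}=E[V_j\mid\mathcal C_i]$, which is positive for $j\neq i$.

*The subspaces.* Fix $i$. Successively choose vectors $(v_j-v_i)/D_{ij}$, each at distance more than $\Gamma$ from the span of those already chosen. If this process stops before $d$ choices, the span is the required $U_i$.

Suppose instead that it yields $w_1,\dots,w_d$. Let $Z\in\mathbb R^d$ list the corresponding variables $V_j/D_{ij}$. Then $E[\|Z\|_1\mid\mathcal C_i]=d$, so $\|Z\|_2\le2d$ with conditional probability at least $1/2$. Thus

$$E\exp\Big(-\frac{\|Z\|_2^2}{8d^2}\Big)\ge\frac{e^{-1/2}}{2(m+1)}>2e^{-d}. \tag{5}$$

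Let $t\in\mathbb R^d$ be normal with mean zero and covariance $I/(4d^2)$, independent of everything else. The left side of (5) is the expectation of $\exp(\sqrt{-1}\,t^TZ)$. Given $A$ and $t$, the variable $t^TZ$ is normal with variance $s_A(\sum_lt_lw_l)^2$. Taking the absolute value of its characteristic function and using (4), we bound the left side of (5) by

$$E\exp\Big(-\Big\|\sum_lt_lw_l\Big\|^p\Big)\le e^{-d}+P\Big(\Big\|\sum_lt_lw_l\Big\|\le d\Big).$$

In the last event, once $t_{l+1},\dots,t_d$ are fixed, $t_l$ is confined to an interval of length $2d/\Gamma$. Each $t_l$ has density at most $d$. The event therefore has probability at most $(2d^2/\Gamma)^d\le e^{-d}$. This contradicts (5). Q.E.D.

### Description of the method

Suppose for now that $F$ is drawn from a known distribution on finitely many sets satisfying Assumptions B and C. This supposition is removed in Proposition 8.

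The method maintains a collection of candidates for $F$, with the corresponding conditional distribution. Let $X$ be the largest element of a random candidate, and let $\bar x=EX$. For an affine function $f(x)=f_0+\sum_jf_jx_j$, define

$$\|f\|=\Big(E|f(X)|^p+\eta^p\sum_{j=0}^m|f_j|^p\Big)^{1/p}.$$

With this norm, the affine functions form a subspace of a finite-dimensional $\ell_p$ space. The norm changes whenever the candidates do.

The method also maintains a list $z_1,z_2,\ldots$ of affine functions, initially $1,x_1/R,\dots,x_m/R$. One iteration consists of the following steps.

**Step 1.** Suppose some $f$ with $\|f\|\le1$ cannot be written as $\sum_lc_lz_l$ with $\sum_lc_l^2\le1$. Append $f$ to the list, and *discard* the candidates with $|f(X)|>B$. Repeat until there is no such $f$.

**Step 2.** Let $v_0=0$ and $v_j(x)=x_j/\bar x_j-1$. If $\max_j\|v_j\|\le1/(100W)$, return $\bar x$. Otherwise apply Lemma 2 to these functions and put

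$$q_j=\bar x_j(1+\theta\psi_j).$$

Draw $y$ as in Lemma 1 and estimate $\gamma(y)$. If the estimate is at most $1+2\lambda$, go to Step 4.

**Step 3.** Use probes to find the index $i$ with $n_i>0$. Define

$$\pi_0=1,\qquad\pi_i=0,\qquad\pi_j=-n_j\bar x_j\ \ (j\ne0,i),\qquad D_j=D_{ij}+\frac\lambda{4R}.$$

Let $u_j$ be a point of $U_i$ nearest to $v_j-v_i$. Use probes to estimate

$$n^T\bar x,\qquad\sum_j\pi_ju_j,\qquad b=\sum_j\pi_jD_j.$$

Then draw $2L$ independent indices from the distribution $\pi_jD_j/b$. Each index is obtained by drawing a uniform $t\in[0,1]$ and locating $tb$ among the partial sums of the $\pi_jD_j$, by bisection with probes.

**Step 4.** Keep the candidates that are consistent with all answers received.

If the true set is ever discarded, we count the run as a failure and end its analysis there. The method cannot detect this, and simply stops if it reaches a step that it cannot perform. Until a discard of the true set, the maintained distribution is the conditional distribution of $F$. Expectations within an iteration refer to it and to the random choices of that iteration. The *record* $T$ of an iteration consists of those choices and the answers to its tests.

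**Lemma 3** The list never has more than $S$ members, and the true set is discarded with probability at most $1/100$. After Step 1, every affine $f$ satisfies

$$|f(X)|\le B^2\|f\|. \tag{6}$$

Moreover $\|v_j\|\le3N^2$, and $q\in[1/2,3R/2]^m$.

*Proof:* Identify the $z_l$ with their coefficient vectors, and let $M=\sum_lz_lz_l^T$. An appended $f$ has $f^TM^{-1}f>1$, so it at least doubles $\det M$. Initially $\det M=R^{-2m}$. Every coefficient vector has Euclidean length at most $1/\eta$. A list of length $s$ therefore satisfies

$$2^{s-m-1}R^{-2m}\le(s/\eta^2)^{m+1}.$$

This fails for $s=\lceil S\rceil$. Each addition discards the true set with conditional probability at most $E|f(X)|/B\le1/B$. The total is at most $S/B=1/100$.

All surviving candidates have $|z_l(X)|\le B$ for every $l$. Hence $|f(X)|\le\sqrt S\,B\|f\|$, which gives (6).

Since $X_j>0$, we have $E|v_j(X)|\le2$. By (6), $\|v_j\|^p\le2(B^2\|v_j\|)^{p-1}+1$, so $\|v_j\|\le3N^2$. Finally $\theta|\psi_j|\le3\theta\Gamma N^2<1/2$. Q.E.D.

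Call a random affine function $z$ with $\|z\|\le1$ *observable* if some $\hat z$, determined by $T$, satisfies

$$\|\hat z\|\le1,\qquad E\|z-\hat z\|\le\kappa B^{-4}.$$

We write $t_+=\max\{t,0\}$.

**Lemma 4** An iteration uses $N^{O(1)}\log W$ tests. If it does not return in Step 2, there are random affine functions $\ell,\ell_1,\ell_2$ with the following properties, where $\delta=\ell(\bar x)$.

(a) The function $\ell$ is determined by $(F,y)$, and $\ell(X)\le0$. Given $(F,y)$, the functions $\ell_1,\ell_2$ are independent and have mean $\ell$.

(b) All three have norm at most 1, and $E\|\ell_l-\ell\|^p\le8L^{1-p}$ for $l=1,2$. The absolute values of the coefficients of $\ell$ sum to at most $12/\lambda$.

(c) $\delta\ge-4\theta\Gamma$ and $3\Gamma^2\|\ell\|+(4\Gamma/\theta)\,\delta_+\ge1$.

(d) The functions $\ell_1$, $(\ell_1-\ell_2)/2$ and $\delta_+\ell_1$ are observable.

*Proof:* Whether Step 3 is performed depends only on $(F,y)$. We treat the two cases separately.

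*Step 3 is skipped.* Then $\gamma(q)\le1+3\lambda$, so $X\ge q/(1+3\lambda)$. Let $i$ maximize $\|v_i\|$, and put

$$\varphi=\delta'-v_i,\qquad\delta'=\frac{1+\theta\psi_i}{1+3\lambda}-1.$$

Then $\varphi(X)\le0$ and $\varphi(\bar x)=\delta'$. Since $\|v_i\|>1/(100W)$,

$$|\delta'|\le\theta\Gamma\|v_i\|+5\lambda\le2\theta\Gamma\|v_i\|.$$

The constant function 1 has norm at most 2, so $\|\varphi\|\ge\|v_i\|/2\ge\lambda/4$. The absolute coefficients of $\varphi$ sum to at most 3. Thus $\ell=\ell_1=\ell_2=\varphi/\|\varphi\|$ satisfies the bounds in (a)–(c), and it is known exactly.

*Step 3 is performed.* Let $\varphi(x)=n^Tx-1$ and $\delta'=\varphi(\bar x)$. By Lemma 1, $\varphi(X)\le0$ and $\varphi(q)\ge\lambda$. Also $n$ has exactly one positive entry, so all $\pi_j\ge0$. Since $\delta'=n_i\bar x_i-\sum_j\pi_j$, we have the identity

$$\varphi=\delta'(1+v_i)-\sum_j\pi_j(v_j-v_i). \tag{7}$$

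We evaluate (7) at $q$, where $v_j(q)=\theta\psi_j$. We then substitute $\psi_j-\psi_i=D_{ij}+g_i(v_j-v_i)$ and use (7) again inside $g_i$. The result is

$$\varphi(q)=c\,\delta'-\theta\sum_j\pi_jD_{ij}+\theta g_i(\varphi),\qquad c=1+\theta\psi_i-\theta g_i(1+v_i).$$

By Lemma 3, $|c-1|\le8\theta\Gamma N^2<1/2$. Since $\sum_j\pi_j\le2R$, it follows that

$$\frac\lambda2+\theta b\le c\,\delta'+\theta\Gamma\|\varphi\|. \tag{8}$$

This inequality is the purpose of the shift from $\bar x$ to $q$. Together with $|\delta'|\le\|\varphi\|$, it gives

$$\delta'\ge-2\theta\Gamma\|\varphi\|,\qquad b\le\frac{2\delta'_+}\theta+\Gamma\|\varphi\|,\qquad\|\varphi\|\ge\frac\lambda4. \tag{9}$$

Let $r_j=(v_j-v_i-u_j)/D_j$, so that $\|r_j\|\le\Gamma$ by (3). Put

$$f=\delta'(1+v_i)-\sum_j\pi_ju_j,\qquad\sigma=\|f\|+\Gamma b.$$

By (7), $\varphi=f-bEr_J$, where $J$ has distribution $\pi_jD_j/b$.

Define $\ell=\varphi/\sigma$. Define $\ell_1$ and $\ell_2$ in the same way, with $Er_J$ replaced by the average of $r_J$ over the first and the last $L$ indices, respectively. Here we use the indices that exact probes would produce from the uniform variables of Step 3. Then (a) holds, and all three norms are at most 1. The coefficient bound follows from $\|n\|_1\le1$ and $\sigma\ge\lambda/4$.

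For independent real variables $Y_l$ with mean zero and $1\le p\le2$, the von Bahr–Esseen inequality [14] states that $E|\sum_lY_l|^p\le2\sum_lE|Y_l|^p$. Applied in each coordinate of $\ell_p$, it gives, conditionally on $(F,y)$,

$$E\|\ell_1-\ell\|^p\le2L^{1-p}(2\Gamma b/\sigma)^p\le8L^{1-p}.$$

This proves (b). Part (c) follows from (9) and

$$\sigma\le\|\varphi\|+2\Gamma b\le3\Gamma^2\|\varphi\|+4\Gamma\delta'_+/\theta.$$

It remains to check the cost and accuracy of Step 3. The sum of $n_jy_j$ over a set of indices exceeds 1 if the set contains $i$, and is nonpositive otherwise. So $O(\log m)$ probes find $i$.

Choose a basis of $U_i$ whose coefficient vectors are orthonormal. Each coordinate of $\sum_j\pi_ju_j$ in this basis is a known constant plus $n^Tw$, for a known $w$ with $\|w\|_1\le W^{O(1)}$. The same is true of $\delta'$, of $b$ and of the partial sums defining $b$. Step 3 therefore needs $O(d+L\log m)$ probes.

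Outside the exceptional set of Lemma 1, all these quantities are obtained to within $W^{O(1)}\tau$, with an exponent independent of $C_0$. Since $b\ge\lambda/(4R)$, the probability that any computed index differs from the exact one is also at most $W^{O(1)}\tau$. Since $\sigma\ge\lambda/4$, the record determines the three functions in (d) with expected error $W^{O(1)}\tau$, after rescaling the estimates to norm at most 1 where necessary. Taking $C_0$ large proves (d). Q.E.D.

## 4. Convergence Analysis

We measure progress by the information gained about noisy versions of $X$. Strongly blurred versions reveal only rare, large deviations. They contain little information, so we can afford to give them a large weight.

Let $\rho$ range over the powers of two in $[\kappa^3/2,B^2]$. There are $O(\log B)$ of them. Put

$$Y^\rho=\big(z_l(X)+\rho G_l\big)_l,$$

where the $G_l$ are independent standard normal variables used only in the analysis. For an iteration that does not return in Step 2, define its *gain*

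$$\mathcal G=\sum_\rho\rho^p\,I(Y^\rho;T).$$

Here $I$ denotes mutual information under the distribution reached after Step 1.

**Lemma 5** The expected sum of the gains over a run is $O(S\log^2B)$.

*Proof:* Fix $\rho$. Let $\Phi=I(X;Y^\rho)\ge0$ under the current distribution, with $\Phi=0$ once the true set is discarded. Given $X$, the vector $Y^\rho$ is independent of $T$. The chain rule therefore gives

$$I(X;Y^\rho\mid T)=\Phi-I(Y^\rho;T).$$

So Steps 2–4 decrease the expected value of $\Phi$ by $I(Y^\rho;T)$. By the same identity, revealing whether the true set is discarded cannot increase it.

After the discard, appending $f$ increases $\Phi$ by at most $I(Z;Z+G)$, where $Z=f(X)/\rho$. This is because the coordinates of $Y^\rho$ are independent given $X$. The discard removes only the largest values of $|f(X)|$, so

$$E|Z|^p\le\rho^{-p},\qquad|Z|\le B/\rho.$$

The initial members of the list satisfy the same bounds.

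Let $t=P(|Z|>1)\le\rho^{-p}$, and let $h$ be the binary entropy function. Condition on whether $|Z|>1$, and apply the Gaussian channel bound $I\le\frac12\log(1+EZ^2)$ in each case. This gives

$$I(Z;Z+G)\le h(t)+\tfrac12E[Z^2;\,|Z|\le1]+\tfrac t2\log(1+B^2/\rho^2)=O(\rho^{-p}\log B).$$

At most $S$ functions enter the list. Hence the expected sum of $I(Y^\rho;T)$ over the run is $O(S\rho^{-p}\log B)$. Multiply by $\rho^p$ and sum over $\rho$. Q.E.D.

Let $X'$ have the current distribution of $X$ and be independent of everything else in the iteration. The next lemma says that, when the gain is small, observable functions cannot distinguish $X$ from $X'$.

**Lemma 6** If $\mathcal G\le\kappa^7$, then every observable $z$ satisfies

$$|Ez(X)-Ez(X')|\le\alpha,\qquad\big|E|z(X)|^p-E|z(X')|^p\big|\le\alpha.$$

*Proof:* By (6), replacing $z$ by $\hat z$ changes each of these expectations by $O(\kappa)$. We may thus assume that $z$ is determined by $T$. By Step 1, $z=\sum_lc_lz_l$, where $c$ is determined by $T$ and $\|c\|_2\le1$.

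For $u\in[\kappa,B^2]$, let $\rho(u)$ be the power of two in $(\kappa^2u/2,\kappa^2u]$. Consider the event

$$\sum_lc_lY_l^{\rho(u)}>u.$$

Let $P_1$ be its probability under the joint law of $(T,Y^{\rho(u)})$, and $P_2$ its probability under the product of the marginals. The squared Hellinger distance is at most the relative entropy. Hence $(\sqrt{P_1}-\sqrt{P_2})^2\le I_u$, where $I_u=I(Y^{\rho(u)};T)$. Consequently

$$P_1\le(1+\kappa)P_2+2I_u/\kappa,$$

and the same holds with $P_1$ and $P_2$ exchanged.

Under the two laws, the sum defining the event is $z(X)$ and $z(X')$, respectively, plus conditionally normal noise of standard deviation at most $\kappa^2u$. This noise exceeds $\kappa u$ in absolute value with probability at most $\zeta=2e^{-1/(2\kappa^2)}$. Since $1/\kappa\ge N\ge\log B$, we have $\zeta\le\kappa B^{-4}$. Therefore

$$P\big(z(X)>(1+\kappa)u\big)\le(1+\kappa)P\big(z(X')>(1-\kappa)u\big)+2I_u/\kappa+3\zeta. \tag{10}$$

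For $s\in\{1,p\}$, multiply (10) by $su^{s-1}$ and integrate over $[\kappa,B^2]$. The values of $u$ with $\rho(u)=\rho$ have total weight at most $(2\rho/\kappa^2)^s\le4\kappa^{-5}\rho^p$. Using (6), we obtain

$$(1+\kappa)^{-s}Ez(X)_+^s-\kappa\le(1+\kappa)(1-\kappa)^{-s}Ez(X')_+^s+8\kappa^{-6}\mathcal G+3\kappa.$$

The same inequality holds with $X$ and $X'$ exchanged. Since $Ez(X')_+^s\le1$, the two moments differ by $O(\kappa)$.

Apply this to $z$ and to $-z$. The lemma follows when $c_0$ is small enough. Q.E.D.

**Proposition 7** Every iteration that does not return in Step 2 has gain greater than $\kappa^7$.

*Proof:* Suppose not. Then Lemma 6 applies to the three functions in Lemma 4(d).

First take $z=\delta_+\ell_1$. By Lemma 4(a), $Ez(X)\le0$ and $Ez(X')=E\delta_+^2$. Hence $E\delta_+\le\sqrt\alpha=\theta/(8\Gamma)$. Lemma 4(c) now gives $E\|\ell\|\ge1/(6\Gamma^2)$.

The coefficient term in the norm contributes at most $12\eta/\lambda\le1/(42\Gamma^2)$. By Jensen's inequality,

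$$E|\ell_1(X')|^p\ge E|\ell(X')|^p\ge(7\Gamma^2)^{-p}\ge\frac1{49\Gamma^4}.$$

Lemma 6, applied to $\ell_1$, then gives

$$E|\ell_1(X)|^p\ge\frac1{49\Gamma^4}-\alpha. \tag{11}$$

Next take $z=(\ell_1-\ell_2)/2$. By Lemma 4(b), $E|z(X')|^p\le8L^{1-p}$. Given $(F,y)$ and $\ell_1$, the mean of $\ell_2$ is $\ell$. Jensen's inequality and Lemma 6 therefore give

$$E|(\ell_1-\ell)(X)|^p\le4E|z(X)|^p\le32L^{1-p}+4\alpha. \tag{12}$$

We have $|\ell_1|^p\le2|\ell|^p+2|\ell_1-\ell|^p$ pointwise, and $L^{1-p}\le10^{-4}\Gamma^{-4}$. Combining (11) and (12) yields

$$E|\ell(X)|^p\ge\frac1{200\Gamma^4}.$$

By Lemma 4(a) and (6), $-B^2\le\ell(X)\le0$. Hence

$$E\ell_1(X)=-E|\ell(X)|\le-\frac{E|\ell(X)|^p}{B^{2(p-1)}}\le-\frac1{200\Gamma^4N^2}=-10\theta\Gamma.$$

On the other hand, $E\ell_1(X')=E\delta\ge-4\theta\Gamma$ by Lemma 4(c). The two means differ by at least $6\theta\Gamma>\alpha$, contradicting Lemma 6. Q.E.D.

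We can now prove the main result.

**Proposition 8** For every $m\ge2$, $R\ge2$ and $\varepsilon\in(0,1/2)$, there is a randomized method with the following properties on every $F$ satisfying Assumptions B and C. It makes at most the number of tests in (1), and it returns a point $\hat x\in F$. With probability at least $0.9$, $\|\hat x-x^*\|_\infty\le\varepsilon$.

*Proof:* First fix a distribution on finitely many sets. By Lemma 5 and Proposition 7, the expected number of iterations, up to a return or a discard of the true set, is

$$O(S\kappa^{-7}\log^2B)=SN^{O(1)}.$$

Stop the method after 100 times this bound. By Lemma 4, it then makes at most $Q=SN^{O(1)}\log W$ tests, which is of the form (1).

When the method returns in Step 2, Markov's inequality gives

$$P(\|X-\bar x\|_\infty>\varepsilon)\le\sum_j\frac{R\|v_j\|}\varepsilon\le\frac1{100}.$$

The forced stop and the discards each add at most $1/100$ to the probability of failure. The method thus succeeds with probability at least $0.97$. For some fixed value of its random choices it does at least as well. Round its output to a grid of mesh $\varepsilon$ in $[1,R]^m$.

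Now classify all sets satisfying Assumptions B and C by two data: their intersection with the grid of Lemma 1, and the cell of the output grid containing their largest element. There are finitely many classes. Choose one representative of each. There are also finitely many decision trees of depth at most $Q$ with tests and outputs on the two grids.

For every distribution on the representatives, some tree has error at most $2\varepsilon$ with probability at least $0.97$. By the minimax theorem, one distribution on trees achieves this for every representative. A tree behaves identically on all sets of a class. So for every $F$, its output $x$ is within $3\varepsilon$ of $x^*$ with probability at least $0.97$.

In that event $(1-3\varepsilon)x$ lies in $(1-3\varepsilon)x^*+3\varepsilon[-1,1]^m\subset F$, and it is within $6R\varepsilon$ of $x^*$. Test this point. Return it if it is feasible, and return $(1,\dots,1)$ otherwise. Running the whole construction with $\varepsilon/(6R)$ in place of $\varepsilon$ changes $\Lambda$ by a constant factor and completes the proof. Q.E.D.

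The coordinatewise maximum of the outputs of $k$ independent runs is feasible, and it fails to be accurate with probability at most $10^{-k}$.

**Corollary 8** Given $\beta$ and $\bar d$, the largest solution of (2) can be found to within $\varepsilon\bar d$, with probability at least $0.9$, using the number of tests in (1) with

$$\Lambda=\log\frac{4m}{(1-\beta)\varepsilon}.$$

The number does not depend on $K$.

The count also applies when the constraints are divided among processors that share their random choices. Each processor reports one bit per test, stating whether its own constraints hold. The next test point is determined by the bits so far and need not be transmitted. If processors wait for these bits, finite delays do not alter the sequence of tests.

## 5. Lower Bounds

The exponent of $m$ in (1) cannot be lowered. Consider the sets $\{x:x\le x^*\}$, with $x^*$ on a grid of mesh $3\varepsilon$ in $[1,R]^m$. No output is accurate for two of them, and $Q$ tests have at most $2^Q$ outcomes. Success with probability $0.9$ therefore requires

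$$Q\ge m\log_2\frac{R-1}{3\varepsilon}-1.$$

We next show that Assumption A is essential. We use the following result.

*Vempala's theorem* [4, Theorem 1.1]. There is an absolute constant $C$ with the following property. Let $\mathcal K\subset\mathbb R^k$ range over the convex bodies lying between the Euclidean balls of radii 1 and $Ck^{3/2}$ about the origin. Let $c$ range over unit vectors, and put $V=\max_{u\in\mathcal K}c^Tu$. A randomized method that always outputs a number in $[V/2,V]$ with probability at least $2/3$ makes $\Omega(k^2/\log^2k)$ tests in expectation on some input.

After a rotation and a scaling, this already shows that closure under maximum cannot be dropped from Assumption B.

**Proposition 9** There is $R=O(m^3)$ for which the following holds. Suppose that a randomized method estimates the optimal value of $\mathcal P$ to within $1/8$, with probability at least $2/3$, for every $F$ satisfying Assumptions B and C and every $a$ with $\|a\|_\infty\le Rm$, of arbitrary signs. Then it makes $\Omega(m^2/\log^2m)$ tests in expectation on some input.

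For $a\ge0$, Proposition 8 performs the same task with $m^{1+o(1)}$ tests.

*Proof:* Take $\mathcal K$ and $c$ as above with $k=m-1$. Identify $\mathbb R^k$ isometrically with the hyperplane $\sum_jx_j=0$, and let $\Pi$ be the orthogonal projection onto it. Let $\gamma_{\mathcal K}$ be the gauge of $\mathcal K$. Put

$$R=C^2k^3+2,\qquad A=2R\sqrt m,\qquad t(x)=m+1+\sum_jx_j,$$

$$F=\big\{x\in[-R,R]^m:\ \gamma_{\mathcal K}(\Pi x)^2\le A\,t(x)\big\}.$$

This set is closed and convex, and it contains $[-1,1]^m$. A test of $F$ requires at most one test of $\mathcal K$.

On $[-R,R]^m$, the function $\gamma_{\mathcal K}(\Pi x)$ is at most $R\sqrt m$ and is 1-Lipschitz in each coordinate. Hence $\gamma_{\mathcal K}(\Pi x)^2-A\,t(x)$ is nonincreasing in each coordinate. Thus $F$ is closed under maximum.

Let $a^Tx=c^T\Pi x-\frac A2\sum_jx_j$, which has $\|a\|_\infty\le Rm$. For $x\in F$, writing $s=\gamma_{\mathcal K}(\Pi x)$, we have

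$$a^Tx-\frac{A(m+1)}2=c^T\Pi x-\frac A2t(x)\le sV-\frac{s^2}2\le\frac{V^2}2.$$

Equality holds when $\Pi x=Vu$, for a maximizer $u$ over $\mathcal K$, and $t(x)=V^2/A$. That point lies in $F$ by the choice of $R$.

An estimate of the optimal value to within $1/8$ therefore gives $V^2$ to within $1/4$. Since $V\ge1$, subtracting $1/4$ and taking the square root gives a number in $[V/2,V]$. Vempala's theorem applies. Q.E.D.

## 6. Conclusion

A nonnegative objective and a max-closed feasible set are the features that make coordinate relaxation work. At polynomial accuracy and conditioning, they also reduce the number of feasibility tests needed in convex programming from about $m^2$ to $m^{1+o(1)}$. Neither feature suffices alone.

We have not obtained a method that runs in polynomial time, and this is the main question left open. It is also open whether the subpolynomial factor in (1) can be made polylogarithmic, whether $\Lambda^2$ can be replaced by $\Lambda$, and whether randomization is needed.
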